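# The Signal-to-Noise Threshold for Tractable Gaussian Phase Retrieval with Heavy Tails and Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x^*\in\mathbb R^n$ from $m$ Gaussian phaseless measurements when the noise is heavy-tailed and an adversary rewrites an $\epsilon$-fraction of the sensing vectors and responses. Das and Batra (AISTATS 2026) gave the first polynomial-time algorithm. At noise-to-signal ratio $r$ it requires $\epsilon\lesssim r^{-4}$ and $m\gtrsim r^6n\log n$, and they asked whether the dependence of $\epsilon$ on $r$ and their error bound can be improved. Suppose the noise has conditional $q$-th moment at most $\sigma_q^q$ for some $q\ge2$, and let $\eta=\epsilon\log(1/\epsilon)+\sqrt{n/m}$ be at most a small constant. We give an algorithm that succeeds once $\|x^*\|^2\gtrsim\sigma_q\eta^{1-1/q}$, with error of order $\sigma_q(\sqrt\epsilon\,\eta^{1/2-1/q}+\sqrt{n/m})/\|x^*\|$. It uses one batch of samples, does not know the noise level, and runs in nearly linear time for fixed $\epsilon$. For subquadratic sample sizes, low-degree and statistical lower bounds match both the threshold and the error up to constants. For finite-variance noise, the efficient sample complexity is thus $r^4n$ in the low-degree sense, although $r^2n$ samples suffice statistically.

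## 1 Introduction

**Phase retrieval.** We observe sensing vectors $a_i$ and responses
$$y_i=\langle a_i,x^*\rangle^2+\mu+\zeta_i,\qquad i\in[m],\tag{1}$$
where $\mu$ is the mean of the noise and $\zeta_i$ is its centered part. The sign of $x^*$ cannot be identified, so accuracy is measured by $\operatorname{dist}(x,x^*)=\min_\pm\|x\pm x^*\|$.

**Measurement error model.** We work throughout in the following model.

**Model 1.1.** Fix $q\ge2$ and $\sigma_q>0$. The pairs $(a_i,\zeta_i)$ are i.i.d., with
$$a_i\sim\mathcal N(0,I_n),\qquad \mathbb E[\zeta_i\mid a_i]=0,\qquad \mathbb E[|\zeta_i|^q\mid a_i]\le\sigma_q^q.$$
An adversary sees all the clean data and replaces up to $\epsilon m$ pairs $(a_i,y_i)$. The learner receives the resulting pairs $(\tilde a_i,\tilde y_i)$. It knows $\epsilon$ and $q$, but not $\mu$, $\sigma_q$ or $\|x^*\|$.

The models of [3, 6] require the conditional second and fourth moments to be constants $\sigma^2$ and $K_4^4$. They are special cases of Model 1.1, both for $q=2$ and for $q=4$. We call $r=\sigma_q/\|x^*\|^2$ the noise-to-signal ratio.

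**Prior work.** Buna and Rebeschini [3] obtained error $O(\sigma\sqrt\epsilon/\|x^*\|)$ in exponential time. Das and Batra [6] reduced the time to $\tilde O(m^2n)$, given an upper bound on $K_4/\|x^*\|^2$ and several fresh batches of samples. Dong et al. [11] treat the noiseless case. Das, Chatterjee and Batra [7] obtain the same error in nearly linear time for a class of single-index models with unit-norm signal. In both [6] and [7], the permitted corruption level decays at least as fast as the inverse fourth power of the noise level.

**Our results.** The table gives, up to constants and for $r\ge2$, the conditions for recovery and the resulting error.

| | largest $\epsilon$ | smallest $m$ | error times $\lVert x^*\rVert$ |
|---|---|---|---|
| [6], four moments | $r^{-4}$ | $r^6n\log n$ | $\sigma\sqrt\epsilon$ |
| Here, $q=2$ | $r^{-2}/\log r$ | $r^4n$ | $\sigma(\sqrt\epsilon+\sqrt{n/m})$ |
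| Here, $q=4$ | $r^{-4/3}/\log r$ | $r^{8/3}n$ | $K_4(\sqrt\epsilon\,\eta^{1/4}+\sqrt{n/m})$ |

Every entry of the last two rows has a matching low-degree or statistical lower bound in Model 1.1. We also answer the two closing questions of [6], in their own model and up to logarithmic factors.

- The largest corruption level that allows nontrivial recovery is $r^{-4/3}$.
- For noise of bounded kurtosis, the best error is $K_4\epsilon^{3/4}/\|x^*\|$. In particular, $O(\sigma\epsilon/\|x^*\|)$ is impossible.

The lower bounds in these two statements hold for all estimators.

## 2 Techniques

**Spectral initialization and gradient descent.** The algorithms of [3, 6] start from a robust estimate of the top eigenvector of $\operatorname{Cov}(ya)$ and refine it by robust gradient descent [19]. That matrix has relative eigengap of order $r^{-2}$, while robust PCA under four moments has relative error $\sqrt\epsilon$. This is the source of the condition $\epsilon\lesssim r^{-4}$.

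### 2.1 Our technical contribution

For a failure probability $\delta\in(0,1/2)$, put
$$\nu=\sqrt{\frac{n+\log(1/\delta)}m},\qquad \eta=\epsilon\log\frac1\epsilon+\nu,$$
$$\Delta_{\rm thr}=\sigma_q\eta^{1-1/q},\qquad \Delta_{\rm err}=\sigma_q\big(\sqrt\epsilon\,\eta^{1/2-1/q}+\nu\big).$$

**The algorithm.** We first filter the sensing vectors alone, since their covariance is known. The surviving outliers then have second moment $O(\eta)$ in every direction. A spectral step on residuals clipped at $\tau$ has error about $\tau\eta+\sigma_q^q/\tau^{q-1}$, whose minimum over $\tau$ is of order $\Delta_{\rm thr}$. We reach this minimum by halving $\tau$ repeatedly. A second stage uses a statistic that grows only linearly in $a$, and this lowers the error to $\Delta_{\rm err}$.

**Theorem 2.1 (Informal).** *If $\epsilon,\nu$ are small and $\|x^*\|^2\ge C\Delta_{\rm thr}$, then error $O(\Delta_{\rm err}/\|x^*\|)$ is achievable in polynomial time, and in time $\tilde O(mn)$ for fixed $\epsilon$.*

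**The lower bound.** Heavy-tailed noise can make the signal appear only through an $\eta$-fraction of large responses. We arrange that, given such a response, the sensing vector has too little variance in the hidden direction. A few distant outliers then restore its first three Gaussian moments. The other samples have excess variance of order $\eta$. The adversary removes $\epsilon\log(1/\epsilon)$ of this excess by trimming tails, and the remainder is below the spectral detection threshold $\sqrt{n/m}$.

**Theorem 2.2 (Informal).** *Let $\epsilon$ be a small constant and $n\log^4(1/\epsilon)\le m\le n^{2-\Omega(1)}$. If $\|x^*\|^2\le c\Delta_{\rm thr}$, then error $\|x^*\|/2$ is low-degree hard. If $\|x^*\|^2\ge\Delta_{\rm thr}$, then error $c\Delta_{\rm err}/\|x^*\|$ is low-degree hard or statistically impossible.*

**Comparison with earlier techniques.** Filtering covariates before clipping residuals is due to Pensia, Jog and Loh [18] in linear regression. Computing weights by packing semidefinite programs follows [4]. Our spectral iteration is a clipped form of singular value projection [13], with a stopping rule in the spirit of Lepski [15].

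Hiding a direction by matching moments given the response comes from [9, 10]. The latter also conceals outliers behind a variance deficit, there supplied by an unknown design covariance. See [1] for recent lower bounds on robust regression with subquadratic samples. In our problem the covariance is known, and the deficit has to be created by the noise. The final low-degree computation is of a standard type [5, 14].

**Roadmap.** Section 3 lists the tools we cite. Section 4 presents the algorithm and Section 5 the lower bounds. Proofs are in the appendices.

## 3 Preliminaries

**Notation.** Constants $c,C>0$ depend only on $q$ and may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm. We write $\mathbb E_mZ=\frac1m\sum_iZ_i$, while $\mathbb E$ averages over a fresh clean sample with all parameters held fixed.

Let $b=(a,1)\in\mathbb R^{n+1}$ and $B=bb^\top$, so that $\mathbb EB=I$. A tilde marks the observed version of a quantity. The function $\psi_\tau$ clips its argument to $[-\tau,\tau]$. We set $\phi_u(a)=1$ if $\langle a,u\rangle\ge0$ and $\phi_u(a)=-1$ otherwise, so $\phi_0\equiv1$.

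Put $\theta=\|x^*\|^2$ and $t^*=\mu+\theta$. For a candidate $(x,t)$ let $H=x^*x^{*\top}-xx^\top$, and define
$$e(x,t)=\|H\|_F+|t^*-t|,\qquad f(a)=a^\top Ha-\operatorname{tr}H+t^*-t,$$
$$R_i(x,t)=\tilde y_i-\langle\tilde a_i,x\rangle^2+\|x\|^2-t.$$
An uncorrupted sample has residual $R_i=\zeta_i+f(a_i)$. Gaussian moment identities and hypercontractivity give
$$\mathbb Ef=t^*-t,\qquad \mathbb E[f(aa^\top-I)]=2H,\qquad \|f\|_{L_{2q}}\le Ce(x,t).\tag{2}$$
The matrix $H$ is the symmetrization of $(x^*-x)(x^*+x)^\top$. Hence, if $\langle x,x^*\rangle\ge0$,
$$\tfrac12\|x^*\|\,\|x-x^*\|\le\|H\|_F\le\|x+x^*\|\,\|x-x^*\|.\tag{3}$$

### 3.1 Packing semidefinite programs

**Theorem 3.1** ([17]; see also [4]). *Let $A_i=F_iF_i^\top$ for $i\in[m]$, where $m$, the dimension and the total number of nonzero entries of the $F_i$ are at most $N$. In time $\tilde O(N/\alpha^6)$ one can find, with probability $9/10$, a feasible $(1-\alpha)$-approximate solution of $\max\{\sum_iw_i: w\ge0,\ \sum_iw_iA_i\preceq I\}$.*

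Repetition amplifies the success probability, because the power method estimates the constraint norm of each candidate.

### 3.2 Empirical processes

**Theorem 3.2.** *The following hold.*

1. *[20, Theorems 2.6.4 and 2.14.1] If $\mathcal C$ has VC dimension $d\ge1$, then $\sup_{S\in\mathcal C}|(\mathbb E_m-\mathbb E)F1_S|$ has expectation at most $C\|F\|_{L_2}\sqrt{d/m}$.*
2. *[21] Let $X_1,\dots,X_m$ be independent random vectors in a normed space, with $\mathbb E\|X_i\|^k\le k!\,V^2M^{k-2}$ for all $k\ge2$. With probability at least $1-e^{-s}$, we have $\|\sum X_i\|\le\mathbb E\|\sum X_i\|+C(V\sqrt{ms}+Ms)$.*

## 4 Robust phase retrieval at every signal-to-noise ratio

The formal version of Theorem 2.1 is as follows.

**Theorem 4.1.** *Consider Model 1.1 with $0<\epsilon\le c$ and $\nu\le c$, and let $P\ge1$ be an integer. Algorithm 1 followed by Algorithm 2 runs in time $\tilde O(Pmn/(\epsilon+\nu^2)^6)$. With probability at least $1-\delta$, its output $\hat x$ satisfies the following.*

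*(a) For every signal-to-noise ratio, $\|\hat x\hat x^\top-x^*x^{*\top}\|_F\le C\Delta_{\rm thr}+2^{-P}\|x^*\|^2$.*

*(b) If $\|x^*\|^2\ge C\Delta_{\rm thr}$, then*
$$\operatorname{dist}(\hat x,x^*)\le\frac{C\Delta_{\rm err}}{\|x^*\|}+2^{-P}\|x^*\|.$$

The hypotheses of [6] give $\nu\le\sqrt\epsilon$ and $\epsilon\le c(1+r^2)^{-2}$, so that $\eta\le2\sqrt\epsilon$ and $\Delta_{\rm thr}\le Cc^{1/4}\theta$ for $q=2$. Part (b) therefore contains the error guarantees of both main theorems of [6].

The algorithms use a small constant $\gamma$ and the parameters
$$\alpha=\epsilon+C_2\nu^2,\qquad\bar\eta=C_1\big(\alpha\log(1/\alpha)+\nu\big).$$
We first fix $C_1\ge1$ as required by Lemma 4.2. We then choose $\gamma$ small, $C_2$ large and $c$ small, in this order, so that
$$\nu^2\le\alpha\le\bar\eta\le\gamma^2\sqrt\alpha.\tag{4}$$
In particular $\sqrt\alpha\le\gamma^2$ and $\bar\eta\le\gamma^2$. The constants $C$ in statements 4.2–4.6 do not depend on $\gamma$ or $C_2$.

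**Lemma 4.2 (Good event).** *Let $\xi=\zeta\,1\{|\zeta|\le\sigma_q\alpha^{-1/q}\}$. With probability at least $1-\delta/2$, the clean data satisfy the following.*

- *(E1) At most $2\alpha m$ indices have $\xi_i\ne\zeta_i$.*
- *(E2) $\|\mathbb E_mB-I\|\le\bar\eta$. Also $\|\mathbb E_m\omega B\|\le\bar\eta$ for all $\omega\in[0,1]^m$ with $\mathbb E_m\omega\le10\alpha$.*
- *(E3) $\|\mathbb E_m|\xi|^qB\|\le C\sigma_q^q$. Also $\|\mathbb E_m\xi\phi_uB\|\le C\sigma_q(\alpha^{1-1/q}+\nu)$ for all $u$.*
- *(E4) $\|(\mathbb E_m-\mathbb E)\psi_\tau(g)\phi_uB\|\le C\tau\nu$ for all $\tau,u,x,t$ and both $g\in\{f,\zeta+f\}$.*

We assume this event for the rest of the section. It is uniform in the parameters, so every step can reuse the same samples.

### 4.1 Filtering

Call $G\subset[m]$ *good* if it consists of uncorrupted indices and $|G|\ge(1-4\alpha)m$.

**Lemma 4.3.** *There is a procedure $\mathrm{Filter}(R)$, for $R\in\mathbb R^m$, that runs in time $\tilde O(mn/\alpha^6)$ and returns with high probability weights $w\in[0,1]^m$ with the following properties. First, $\|\mathbb E_mw\tilde B\|\le2$. Second, for every good $G$,*
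$$\|\mathbb E_mw|R|^q\tilde B\|\le2\|\mathbb E_m1_G|R|^qB\|.$$
*Third, for every good $G$, the weights $\omega=1-w1_G$ and $\omega'=w1_{G^c}$ have averages at most $9\alpha$, and*
$$\|\mathbb E_m\omega B\|\le\bar\eta,\qquad\|\mathbb E_m\omega'\tilde B\|\le3\bar\eta.$$

We use the lemma through the identity
$$\mathbb E_mw\tilde Z-\mathbb E_mZ=\mathbb E_m\omega'\tilde Z-\mathbb E_m\omega Z,\tag{5}$$
which holds whenever $\tilde Z_i=Z_i$ on $G$.

### 4.2 Robust spectral initialization

Given a candidate $(x,t)$ and a radius $\rho$, set $\tau=\gamma\rho/\bar\eta$ and $R=R(x,t)$. Define
$$Y=xx^\top+\tfrac12\mathbb E_m\big[w\,\psi_\tau(R)(\tilde a\tilde a^\top-I)\big],\qquad t^+=t+\mathbb E_m[w\,\psi_\tau(R)].\tag{6}$$

> **Algorithm 1: Spectral initialization.**
>
> 1. Subtract the median response from all responses. This changes only $\mu$. Let $\bar y$ be the least number with $|\tilde y_i|\le\bar y$ for all but at most $4\alpha m$ indices.
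> 2. Set $w=\mathrm{Filter}(0)$, $(x,t)=(0,0)$ and $N=\lceil3\log_2(1/\alpha)\rceil$.
> 3. For $j=0,\dots,N-1$:
>    - Form (6) with $\rho=\rho_j=8\bar y\,2^{-j}$.
>    - Run $C\log(nN/\delta)$ power iterations on $Y$ from a Gaussian vector, obtaining a unit vector $v$. Put $x^+=\sqrt{(v^\top Yv)_+}\,v$.
>    - If $\|x^+x^{+\top}-xx^\top\|_F+|t^+-t|>2\rho_j$, leave the loop. Otherwise set $(x,t)=(x^+,t^+)$.
> 4. Return $(x_0,t_0)=(x,t)$.

Each step halves the radius until it reaches $\rho^*=\sigma_q\bar\eta^{1-1/q}/\gamma$. The algorithm does not know $\rho^*$. The stopping rule keeps the later steps short.

**Lemma 4.4 (One step).** *If $\rho\ge\max\{e(x,t),\rho^*\}$, then $\|Y-x^*x^{*\top}\|+|t^+-t^*|\le C\gamma\rho$. With high probability over the power method, $e(x^+,t^+)\le\rho/2$.*

**Theorem 4.5.** *With high probability, Algorithm 1 returns a pair with $e(x_0,t_0)\le5\rho^*+\alpha\theta$.*

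### 4.3 Robust refinement

> **Algorithm 2: Refinement.** Start from $(x,t)=(x_0,t_0)$. If $x_0=0$, return $0$.
>
> 1. Repeat $P$ times:
>    - Set $R=R(x,t)$, $w=\mathrm{Filter}(R)$ and $u=x/\|x\|$.
>    - With $d_u(a)=\sqrt{\pi/2}\,\phi_u(a)\,a-u$, update
>    $$x\leftarrow x+\frac{\mathbb E_m[wR\,d_u(\tilde a)]}{2\|x\|},\qquad t\leftarrow t+\mathbb E_m[wR].$$
>    - If $\|x-x_0\|>\|x_0\|/2$, return $x_0$.
> 2. Return $x$.

Let $\bar\Delta=\sigma_q(\sqrt\alpha\,\bar\eta^{1/2-1/q}+\nu)$.

**Lemma 4.6.** *For any $(x,t)$ and $u$, with $R=R(x,t)$ and $w=\mathrm{Filter}(R)$,*
$$\big\|\mathbb E_m[wR\,\phi_u(\tilde a)\tilde b]-\mathbb E[f\phi_ub]\big\|\le C\gamma\,e(x,t)+C\bar\Delta.$$

Lemma 4.2 is proved in Appendix C. The other results of this section are proved in Appendix A.

## 5 Lower bounds

In this section $\mu=0$ and $\nu=\sqrt{n/m}$.

### 5.1 The computational barrier

Let $u$ be uniform on $\{\pm(n-1)^{-1/2}\}^{n-1}$, and consider the signals $x_u=(\beta_0,\beta_1u)$ with $\beta_0\ge0$ and $\beta_1>0$.

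**Theorem 5.1.** *Suppose $n\ge2$, $0<\epsilon\le c$, $m\ge n\log^4(1/\epsilon)$, and*
$$\beta_1^2\le c\,\sigma_q\eta^{1-1/q},\qquad\beta_0\beta_1\le c\,\sigma_q\sqrt\epsilon\,\eta^{1/2-1/q}.$$
*There are laws $P_u$, $Q_u$ and $Q_0$ of a pair $(a,y)$ with the following properties, where $\mathbb Q=\mathbb E_uQ_u^{\otimes2m}$ and $\mathbb Q_0=Q_0^{\otimes2m}$.*

1. *$P_u$ is a clean law of Model 1.1 with signal $x_u$, and $d_{\rm TV}(P_u,Q_u)\le\epsilon/4$.*
2. *Every polynomial $F$ in the samples of degree at most $\epsilon^{17}n^2/m$ satisfies $(\mathbb E_{\mathbb Q}F)^2\le2\,\mathbb E_{\mathbb Q_0}F^2$.*
3. *Suppose an estimator attains $\operatorname{dist}(\hat x,x_u)\le\beta_1/2$ with probability $1-\delta$ from $m$ samples of $P_u$, for every $u$ and every $\epsilon$-adversary. Then one call to it and $O(mn)$ further operations distinguish $\mathbb Q$ from $\mathbb Q_0$, with error probability at most $\delta+C/(\epsilon m)$.*

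Property 2 says that no polynomial of that degree separates the two hypotheses by more than $\sqrt2$ null standard deviations. This is what we mean by *low-degree hard* [14]. It is standard evidence of hardness, and it is not a lower bound against all polynomial-time algorithms.

Taking $\beta_0=0$ gives the threshold in Theorem 2.2. For $\theta\ge\Delta_{\rm thr}$, take $\beta_1=c\,\sigma_q\sqrt\epsilon\,\eta^{1/2-1/q}/\sqrt\theta$ and $\beta_0^2=\theta-\beta_1^2$. This gives the first term of $\Delta_{\rm err}$. The second term comes from Proposition 5.2(b).

### 5.2 The statistical barrier

The next proposition adapts classical two-point and Fano arguments; compare [2] for linear regression.

**Proposition 5.2.** *(a) Suppose $\|xx^\top-x'x'^\top\|_F\le c\,\sigma_q\epsilon^{1-1/q}$. For every $m$, there are instances of Model 1.1 with signals $x$ and $x'$ such that any estimator has error at least $\operatorname{dist}(x,x')/2$, with probability at least $3/8$, on one of them. For $q=4$, the noise can have constant conditional second and fourth moments, with $K_4=\sigma_4=\sqrt2\,\sigma$.*

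*(b) Suppose $n\ge C$ and $\theta\ge\sigma_q\nu$. Even for Gaussian noise and no corruption, any estimator has error at least $c\,\sigma_q\nu/\sqrt\theta$, with probability at least $1/2$, on some signal of norm $\sqrt\theta$.*

For $q=4$, part (a) lies in the model of [6]. Applied to orthogonal signals of equal norm, it rules out nontrivial recovery when $\epsilon\ge Cr^{-4/3}$. Applied to nearby signals, it gives the error bound $cK_4\epsilon^{3/4}/\|x^*\|$ when $\theta\ge K_4\epsilon^{3/4}$. For $q=2$, the proposition shows that the error in Theorem 4.1(b) is minimax optimal at constant confidence.

**Remark 5.3 (The gap is computational).** For a unit vector $v$, the variable $y(\langle a,v\rangle^2-1)/2$ has mean $\langle x^*,v\rangle^2$ and $L_q$ norm at most $C(\sigma_q+\theta)$. The trimmed mean [16, Theorem 1] estimates these means within $C(\sigma_q+\theta)(\epsilon^{1-1/q}+\nu)$, simultaneously over a $1/4$-net of directions. Fitting $xx^\top$ to the estimates gives the same Frobenius error. So in exponential time, a small relative error is possible once $\theta\ge C\sigma_q(\epsilon^{1-1/q}+\nu)$. For $q=2$ and $\epsilon=cr^{-2}/\log r$ this takes $O(r^2n)$ samples, whereas Theorem 5.1 applies up to $cr^4n$ samples.

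**Remark 5.4 (The restriction $m\ll n^2$ is needed).** The matrix $y(aa^\top-I)/2$, viewed in $\mathbb R^{n^2}$, has mean $x^*x^{*\top}$ and covariance at most $C(\sigma_2+\theta)^2I$. For $m\ge n^2/\epsilon$, robust mean estimation [8] attains error $C(\sigma_2+\theta)\sqrt\epsilon$ in polynomial time.

## 6 Conclusion

We determined up to constants, in the low-degree sense and for subquadratic sample sizes, when robust phase retrieval is tractable in Model 1.1 and what error is then achievable. Two questions remain. Our running time has a factor of up to $\epsilon^{-6}$ from the packing solver, which we did not try to reduce. Also, the hard noise in Theorem 5.1 is heteroscedastic. Exact homoscedasticity with bounded kurtosis may allow one to remove the logarithms in the case $q=4$ and to lower the sample size $r^{8/3}n$.

## Appendix A. Analysis of the algorithms

### A.1 Proof of Lemma 4.3

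For $s\ge0$, consider maximizing $\sum_iw_i$ subject to
$$0\le w_i\le1,\qquad\mathbb E_mw\tilde B\preceq(1+\bar\eta)I,\qquad\mathbb E_mw|R|^q\tilde B\preceq sI.$$
When $s=0$, the last constraint just deletes the indices with $R_i\ne0$. This is a block-diagonal packing program whose factors have $O(mn)$ nonzero entries. Solve it by Theorem 3.1, and *accept* $s$ if the output has $\mathbb E_mw\ge1-5\alpha$.

Let $G$ be good and put $s_G=\|\mathbb E_m1_G|R|^qB\|$. By (E2), $1_G$ is feasible for every $s\ge s_G$, so every such $s$ is accepted. The last diagonal entry of $B$ and (E2) show that
$$\tfrac1m\max_{i\in G}|R_i|^q\le s_G\le2\max_{i\in G}|R_i|^q.$$
Hence the list $\{2^{1-l}|R_i|^q: i\in[m],\ 0\le l\le\log_2(4m)\}$ has a member in $[s_G,2s_G]$. Binary search on the sorted list finds an accepted value that is either the smallest member or has a rejected predecessor. That value is at most $2s_G$ for every good $G$. We return its weights.

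The averages of $\omega$ and $\omega'$ are at most $9\alpha$, so (E2) gives $\|\mathbb E_m\omega B\|\le\bar\eta$. Consequently $\mathbb E_mw1_GB\succeq(1-2\bar\eta)I$. Subtracting this from $\mathbb E_mw\tilde B\preceq(1+\bar\eta)I$ gives $\|\mathbb E_m\omega'\tilde B\|\le3\bar\eta$. ∎

### A.2 Proof of Lemma 4.4

Let $G$ be the set of all uncorrupted indices. By (5), Lemma 4.3 and (E4),
$$\|\mathbb E_mw\psi_\tau(R)\tilde B-\mathbb E\psi_\tau(\zeta+f)B\|\le4\tau\bar\eta+C\tau\nu\le C\gamma\rho.$$
We have $|\psi_\tau(s)-s|\le|s|^q/\tau^{q-1}$ and $\mathbb E\zeta B=0$. The conditional moment bound and (2) therefore give
$$\|\mathbb E\psi_\tau(\zeta+f)B-\mathbb EfB\|\le C(\sigma_q^q+\rho^q)/\tau^{q-1}.$$
Since $\rho\ge\rho^*$, we have $\tau\ge\sigma_q\bar\eta^{-1/q}$, and so $\sigma_q^q/\tau^{q-1}\le\tau\bar\eta=\gamma\rho$. Also $\rho^q/\tau^{q-1}=\rho(\bar\eta/\gamma)^{q-1}\le\gamma\rho$. Reading off the two diagonal blocks of $B$ and using (2) proves the first claim.

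Write $\varepsilon_1=C\gamma\rho$ for this bound, and let $(\lambda,v_1)$ be the top eigenpair of $Y$. All other eigenvalues lie in $[-\varepsilon_1,\varepsilon_1]$, so $\|\lambda v_1v_1^\top-x^*x^{*\top}\|\le2\varepsilon_1$.

If $\lambda<2\varepsilon_1$, then $\|x^+\|^2\le2\varepsilon_1$ and $\theta\le3\varepsilon_1$. If $\lambda\ge2\varepsilon_1$, each power iteration multiplies the tangent of the angle to $\pm v_1$ by at most $\varepsilon_1/\lambda\le1/2$. With probability $1-\delta/(4N)$ we end with $\operatorname{dist}(v,v_1)\le\varepsilon_1/\lambda$, and then $\|x^+x^{+\top}-\lambda v_1v_1^\top\|\le C\varepsilon_1$.

In both cases $x^+x^{+\top}-x^*x^{*\top}$ has rank at most two and norm at most $C\varepsilon_1$. Thus $e(x^+,t^+)\le C\gamma\rho\le\rho/2$. ∎

### A.3 Proof of Theorem 4.5

*The first radius is large enough.* Suppose $\rho:=e(0,0)=\theta+|t^*|$ is at least $\rho^*$. Apply the first claim of Lemma 4.4 at $(0,0)$ with this $\rho$. It gives
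$$\rho\le\|Y\|+|t^+|+C\gamma\rho\le2\|\mathbb E_mw|\psi_\tau(\tilde y)|\tilde B\|+C\gamma\rho.$$
Indices with $|\tilde y_i|\le\bar y$ contribute at most $2\bar y$ to the norm. At most $4\alpha m$ indices remain. By (E2) for the uncorrupted ones and Lemma 4.3 for the others, they contribute at most $4\tau\bar\eta=4\gamma\rho$. Hence $\rho\le8\bar y$. In every case, $e(0,0)\le\max\{\rho_0,\rho^*\}$.

*The last radius is small enough.* By (E2) and Markov's inequality, at most $\alpha m$ clean indices have $\langle a_i,x^*\rangle^2>2\theta/\alpha$. With (E1), all but $4\alpha m$ observed responses lie within $(2\theta+\sigma_q)/\alpha$ of $\mu$, and so does their median. Therefore $\bar y\le2(2\theta+\sigma_q)/\alpha$, and
$$\rho_N\le\alpha(\theta+\sigma_q)\le\alpha\theta+\rho^*.$$

*The loop.* While $\rho_j\ge\rho^*$, induction with Lemma 4.4 shows that round $j$ starts with error at most $\rho_j$ and ends with error at most $\rho_j/2$. The stopping rule is not triggered in such a round. If all rounds are of this kind, the final error is at most $\rho_N$. Otherwise, the first round with $\rho_j<\rho^*$ starts with error at most $\rho^*$. The steps accepted from then on have total length at most $\sum_{l\ge j}2\rho_l\le4\rho^*$. ∎

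### A.4 Proof of Lemma 4.6

Write $e=e(x,t)$, $f_i=f(a_i)$ and $\Lambda=\gamma e/\sqrt\alpha$. We have $f_i=\langle B_i,M\rangle$ with $M=\operatorname{diag}(H,\ t^*-t-\operatorname{tr}H)$, a matrix of nuclear norm at most $3e$.

At most $\alpha m$ indices have $|f_i|>\Lambda$. Otherwise, take weights $\omega$ of average $\alpha$ supported on those indices. Then (E2) and (4) give the contradiction
$$\gamma\sqrt\alpha\,e=\alpha\Lambda<\mathbb E_m\omega|f|\le3e\bar\eta\le3\gamma^2\sqrt\alpha\,e.$$
Thus the set $G$ of uncorrupted indices with $\xi_i=\zeta_i$ and $|f_i|\le\Lambda$ is good.

For every clean sample put $R'_i=\xi_i+\psi_\Lambda(f_i)$, so that $R'=R$ on $G$. By (E2), (E3) and Lemma 4.3,
$$\|\mathbb E_m|R'|^qB\|+\|\mathbb E_mw|R|^q\tilde B\|\le C(\sigma_q+\Lambda)^q.$$
Let $\omega,\omega'$ be the weights of Lemma 4.3 for this $G$. For a unit vector $v$, Hölder's inequality gives
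$$\mathbb E_m\omega|R'||\langle b,v\rangle|\le(\mathbb E_m\omega)^{1/2}\big(\mathbb E_m\omega|R'|^q\langle b,v\rangle^2\big)^{1/q}\big(\mathbb E_m\omega\langle b,v\rangle^2\big)^{1/2-1/q}.$$
The same holds with $\omega',R,\tilde b$ in place of $\omega,R',b$. By (5),
$$\|\mathbb E_mwR\,\phi_u(\tilde a)\tilde b-\mathbb E_mR'\phi_ub\|\le C\sqrt\alpha\,(\sigma_q+\Lambda)\,\bar\eta^{1/2-1/q}\le C\bar\Delta+C\gamma e.$$

The vector $b$ is the last column of $B$, so (E3) gives $\|\mathbb E_m\xi\phi_ub\|\le C\bar\Delta$. If $e=0$ we are done. Otherwise (E4), (2) and $|\psi_\Lambda(f)-f|\le f^2/\Lambda$ give
$$\|\mathbb E_m\psi_\Lambda(f)\phi_ub-\mathbb Ef\phi_ub\|\le C\Lambda\nu+Ce^2/\Lambda\le C\gamma e,$$
where the last step uses $\nu\le\sqrt\alpha\le\gamma^2$. Adding the three bounds proves the lemma. ∎

### A.5 Proof of Theorem 4.1

Assume the good event and that all randomized subroutines succeed. This has probability at least $1-\delta$. The running time is dominated by $P+1$ calls to Filter, since multiplying a vector by $Y$ costs $O(mn)$.

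*Case $\theta\ge10\rho^*/\gamma$.* Theorem 4.5 gives $e(x_0,t_0)\le\gamma\theta$. Consider an iterate with $e=e(x,t)\le\gamma\theta$. Choose the sign of $x^*$ so that $\langle x,x^*\rangle\ge0$, and let $h=x^*-x$. By (3), $\|h\|\le2e/\sqrt\theta\le2\gamma\sqrt\theta$. We have
$$f(a)=2\|x\|\langle a,u\rangle\langle a,h\rangle+\langle a,h\rangle^2+\text{const}.$$
A standard normal $z$ has $\mathbb E|z|=\sqrt{2/\pi}$ and $\mathbb E|z|^3=2\sqrt{2/\pi}$. Therefore $\mathbb Ed_u=0$, and
$$\mathbb E[\langle a,u\rangle\langle a,h\rangle d_u]=(h+\langle u,h\rangle u)-\langle u,h\rangle u=h.$$
It follows that $\big\|\mathbb Efd_u-2\|x\|h\big\|\le C\|h\|^2\le C\gamma e$.

Apply Lemma 4.6 with $\phi_u$ and with $\phi_0$. The next iterate satisfies
$$2\|x\|\,\|x^+-x^*\|+|t^+-t^*|\le C\gamma e+C\bar\Delta.$$
Here $\bar\Delta\le2\sigma_q\bar\eta^{1-1/q}=2\gamma\rho^*\le\gamma^2\theta$. So $x^+$ stays within $C\gamma\sqrt\theta$ of the same $x^*$, and the safeguard is not triggered. By (3), for small $\gamma$,
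$$e(x^+,t^+)\le e/2+C\bar\Delta\le\gamma\theta.$$
After $P$ steps, $e\le2^{-P}\gamma\theta+C\bar\Delta$.

From now on, constants may depend on $\gamma$ and $C_2$. We have $\sqrt\alpha\le\sqrt\epsilon+C\nu$ and $\alpha\log(1/\alpha)\le\epsilon\log(1/\epsilon)+C\nu$. Hence $\bar\eta\le C\eta$, $\rho^*\le C\Delta_{\rm thr}$ and $\bar\Delta\le C\Delta_{\rm err}\le C\Delta_{\rm thr}$. Together with (3), this proves (a) and (b) in the present case. The hypothesis of (b) always puts us in this case.

*Case $\theta<10\rho^*/\gamma$.* The safeguard and Theorem 4.5 give $\|\hat x\|^2\le4\|x_0\|^2\le C(\theta+\rho^*)$. So both $\|\hat x\|^2$ and $\theta$ are at most $C\Delta_{\rm thr}$, and (a) follows. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 5.1

By scaling, assume $\sigma_q=1$. Fix a small constant $\kappa$, and let $\epsilon$ be small in terms of $\kappa$. Put $\lambda=\log(1/\epsilon)$ and $T=\eta^{-1/q}$. With $c\le\kappa/2$, the hypotheses give
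$$\epsilon\le\eta\le1,\qquad\eta\lambda^2\le2,\qquad\beta_1^2+\beta_0\beta_1\le\kappa\eta T,\qquad\beta_0\beta_1\le\kappa\sqrt{\epsilon\eta}\,T.$$

Write $a=(z_0,a')$ and $z=\langle a',u\rangle$, and call $\ell=y-\beta_0^2z_0^2$ the *label*. We specify $P_u$ and $Q_u$ through the law of $(z_0,z,\ell)$, which will not depend on $u$. In both, the part of $a'$ orthogonal to $u$ is an independent standard Gaussian. Let $\mathrm{He}_k$ be the monic Hermite polynomials and $h_k=\mathrm{He}_k/\sqrt{k!}$.

**Step 1: the clean law.** The label must have conditional mean $g=2\beta_0\beta_1z_0z+\beta_1^2z^2$. Outside the box $\{z_0^2\le4\lambda,\ z^2\le4\lambda\}$, set $\ell=g$.

Inside the box, let $s=\lfloor z_0^2+z^2\rfloor+1$, so $s\le9\lambda$. For fixed $z_0$, let $\int$ denote integration over $z^2\le4\lambda$ against the standard normal density. Define
$$\pi_j=\int(1+z^2)1\{s=j\},\qquad S=\sum_jj^2\pi_j.$$
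Then $\sum_j\pi_j\le2$ and $1\le S\le C(1+z_0^4)$. Put
$$g_{j,+}=\frac jT\big(\beta_1^2z^2+(2\beta_0\beta_1z_0z)_+\big)1\{s=j\},\qquad g_{j,-}=\frac jT(2\beta_0\beta_1z_0z)_-\,1\{s=j\},$$
$$p_{j,\pm}=g_{j,\pm}+8\kappa\eta j^2\pi_j\,1\{|z|\le1/2\}.$$
Given $a$, let $\ell=\pm T/j$ with probability $p_{j,\pm}$, and let $\ell=0$ with the remaining probability $p_0$.

We have $g_{j,+}+g_{j,-}\le\kappa\eta j^2\,1\{s=j\}$. Hence $1-p_0\le33\kappa\eta(9\lambda)^2\le1/2$, and the law is well defined. The terms added on $|z|\le1/2$ cancel in the mean, so $\mathbb E[\ell\mid a]=g$. Since $\eta T^q=1$ and $q\ge2$,
$$\mathbb E[|\ell|^q\mid a]\le\kappa\sum_jj^{2-q}\big(1\{s=j\}+16\pi_j\big)\le33\kappa.$$
Thus $\zeta=\ell-g$ has conditional mean zero and conditional $q$-th moment at most $2^q\cdot33\kappa\le1$. This defines $P_u$.

**Step 2: the corrupted law.** We make four changes to this measure. In (ii) and (iii), masses are specified for each $z_0$ with $z_0^2\le4\lambda$ and then integrated against the Gaussian law of $z_0$.

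*(i) Delete the mass outside the box.* It is at most $4\epsilon^2$.

*(ii) Match three moments for each nonzero label.* We have $\int(1-z^2)1\{|z|\le1/2\}\in(0.35,0.36)$. Also, the even terms of $p_{j,\pm}$ do not contribute to odd moments. Therefore
$$\Big|\int z\,p_{j,\pm}\Big|\le\kappa\sqrt{\epsilon\eta}\,j^2\pi_j,\qquad\Big|\int\mathrm{He}_3\,p_{j,\pm}\Big|\le6\sqrt\lambda\,\kappa\eta j^2\pi_j,$$
$$N_{j,\pm}:=\int(1-z^2)p_{j,\pm}\in[\kappa\eta j^2\pi_j,\ 4\kappa\eta j^2\pi_j].$$
For each $j$ with $\pi_j>0$ and each sign, add mass $\kappa\epsilon j^2\pi_j$ with label $\pm T/j$ and $z\sim\Gamma$, where
$$\mathbb E_\Gamma\mathrm{He}_k=-\frac{\int\mathrm{He}_k\,p_{j,\pm}}{\kappa\epsilon j^2\pi_j}\qquad(k=1,2,3).$$

Such a law $\Gamma$ exists. Its prescribed squared mean is at most $\eta/\epsilon$, and its second moment lies in $[1+\eta/\epsilon,\ 1+4\eta/\epsilon]$. So its variance is at least $1$, and its third central moment is $O(\epsilon^{-3/2})$. For any $V>0$ and any real $M$, the centered law on the two roots of $t^2-(M/V)t-V$ has variance $V$ and third moment $M$. We can therefore take $\Gamma$ to be a two-point law with atoms of size $O(\epsilon^{-3/2})$, convolved with $\mathcal N(0,1/2)$. The mass added is $2\kappa\epsilon S$.

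*(iii) Trim the zero label.* The function $p_0$ is even in $z$. Its excess second moment is
$$X=\int(z^2-1)p_0=\sum_{j,\pm}N_{j,\pm}-\mathbb E\big[(z^2-1)1\{z^2>4\lambda\}\big].$$
The last expectation lies in $[0,2\sqrt\lambda\,\epsilon^2]$, so $0\le X\le8\kappa\eta S$.

On the band $\lambda\le z^2\le4\lambda$, the zero label has mass at least $\epsilon^{2/3}$, and $z^2-1\ge\lambda/2$. Thin this mass uniformly until $X$ has decreased by $X\epsilon\lambda/\eta$. This removes mass at most $16\kappa\epsilon S<\epsilon^{2/3}$, so it is possible. Afterwards the zero label is still symmetric in $z$ and has mass at least $1/4$. Its excess is $X\nu/\eta\le8\kappa\nu S$.

*(iv) Add a marker.* Add mass $\kappa\epsilon$ with label $2T$, with $z_0\sim\mathcal N(0,1)$, and with $z$ independently drawn from $\frac12\sum_\pm\mathcal N(\pm2^{-1/2},1/2)$. This law of $z$ matches three Gaussian moments and has $\mathbb E\,\mathrm{He}_4(z)=-1/2$.

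Normalize the resulting measure to obtain $Q_u$. The total mass changed is at most $4\epsilon^2+C\kappa\epsilon\le\epsilon/4$, which proves property 1. Let $Q_0$ have the same law of $(z_0,\ell)$, with $a'$ an independent standard Gaussian vector.

**Step 3: the low-degree bound.** Under $Q_u$, define $\chi_k(z_0,\ell)=\mathbb E[h_k(z)\mid z_0,\ell]$ and $c_k=\mathbb E\chi_k^2$. Step 2 gives
$$c_1=c_3=0,\qquad c_2\le C\kappa^2\nu^2\,\mathbb E(1+z_0^4)^2\le C\kappa^2n/m.$$
The Hermite recurrence gives $|h_k(t)|\le(1+|t|)^k$. The mean of $h_k$ under $\mathcal N(t,1/2)$ is $2^{-k/2}h_k(\sqrt2\,t)$, which obeys the same bound. Hence $c_k\le\epsilon^{-4k}$ for all $k$.

Let $F$ have degree at most $D=\epsilon^{17}n^2/m$. Expanding $F$ in Hermite polynomials along $u$ shows that its mean under $Q_u^{\otimes2m}$ equals $\mathbb E_{\mathbb Q_0}[FL_u]$, where
$$L_u=\sum_{k_1+\dots+k_{2m}\le D}\ \prod_{i=1}^{2m}\chi_{k_i}(z_{0,i},\ell_i)\,h_{k_i}(\langle a'_i,u\rangle).$$
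By Cauchy–Schwarz, it suffices to show $\mathbb E_{\mathbb Q_0}(\mathbb E_uL_u)^2\le2$.

Let $u'$ be an independent copy of $u$, and let $\Phi(t)=1+\sum_{k\ge1}c_kt^k$. We use $\mathbb E\,h_k(\langle a',u\rangle)h_l(\langle a',u'\rangle)=1_{k=l}\langle u,u'\rangle^k$ to get
$$\mathbb E_{\mathbb Q_0}(\mathbb E_uL_u)^2=\sum_{0\le k\le D}\mathbb E\langle u,u'\rangle^k\cdot[t^k]\Phi(t)^{2m}.$$
By Khintchine's inequality, $0\le\mathbb E\langle u,u'\rangle^k\le(k/(n-1))^{k/2}$.

For $1\le k\le D$, put $t_k=8\sqrt{k/(n-1)}$. Then $\epsilon^{-4}t_k\le1/2$, and
$$2m(\Phi(t_k)-1)\le2m\big(c_2t_k^2+2\epsilon^{-16}t_k^4\big)\le C(\kappa^2+\epsilon)k\le k.$$
The coefficients of $\Phi$ are nonnegative, so $[t^k]\Phi^{2m}\le\Phi(t_k)^{2m}t_k^{-k}\le e^kt_k^{-k}$. The sum is therefore at most $\sum_{k\ge0}(e/8)^k<2$. This proves property 2.

**Step 4: from estimation to testing.** Couple $P_u$ and $Q_u$ optimally, sample by sample. Except with probability $e^{-c\epsilon m}$, an adversary can turn $m$ samples of $P_u$ into $m$ samples of $Q_u$ with at most $\epsilon m$ changes.

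Run the estimator on the first $m$ test samples. Let $\hat u$ be the normalization of the last $n-1$ coordinates of its output, or any unit vector if they vanish. When $\operatorname{dist}(\hat x,x_u)\le\beta_1/2$, we have $\langle\hat u,u\rangle^2\ge3/4$.

Among the other $m$ samples, at least $\kappa\epsilon m/4$ carry the label $2T$, except with probability $e^{-c\epsilon m}$. Average $\mathrm{He}_4(\langle a',\hat u\rangle)$ over these samples. Each term has bounded variance. Its mean is $0$ under $\mathbb Q_0$. Under $\mathbb Q$, when the estimator succeeds, its mean is $-\langle\hat u,u\rangle^4/2\le-1/4$. Thresholding at $-1/8$ and applying Chebyshev's inequality proves property 3. ∎

### B.2 Proof of Proposition 5.2

(a) By scaling, it suffices to construct noise for one constant value of $\sigma_q$. Let $g_0$ be a small constant. For $0<|g|\le g_0$, put $p=|g|^{q/(q-1)}$. Let $W_g$ equal $g/p$ with probability $p$, and otherwise equal a symmetric variable $Z$ whose law depends only on $|g|$. For all other $g$, let $W_g$ be $g$ plus a fixed symmetric bounded variable. Then
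$$\mathbb EW_g=g,\qquad d_{\rm TV}(W_g,W_{-g})\le C|g|^{q/(q-1)}.$$
The choice $Z=0$ gives $\mathbb E|W_g-g|^q\le C$.

For $q=4$, choose the variables instead so that $\mathbb E(W_g-g)^2=1$ and $\mathbb E(W_g-g)^4=4$ for every $g$. As $g\to0$, the atom at $g/p$ contributes $o(1)$ to the first quantity and $1+o(1)$ to the second. So the required pair $(\mathbb EZ^2,\mathbb EZ^4)$ tends to $(1,3)$. A symmetric three-point law realizes it when $g_0$ is small.

Now put $g(a)=(\langle a,x\rangle^2-\langle a,x'\rangle^2)/2$, and let the two instances have responses
$$y=\tfrac12\big(\langle a,x\rangle^2+\langle a,x'\rangle^2\big)+W_{\pm g(a)}.$$
Since $q/(q-1)\le2$, their total variation distance is at most
$$C\|g\|_{L_2}^{q/(q-1)}\le C\|xx^\top-x'x'^\top\|_F^{q/(q-1)}\le\epsilon/4.$$
By Markov's inequality, optimally coupled data sets differ in at most $\epsilon m$ places with probability at least $3/4$. On that event, the adversary of the first instance produces the data of the second. No output is within distance less than $\operatorname{dist}(x,x')/2$ of both signals. So the two failure probabilities sum to at least $3/4$.

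(b) Take $\beta_1=c\,\sigma_q\nu/\sqrt\theta$ and $\beta_0^2=\theta-\beta_1^2$. Choose $e^{\Omega(n)}$ unit vectors $u\in\mathbb R^{n-1}$ with pairwise inner products at most $1/2$ in absolute value. The signals $(\beta_0,\beta_1u)$ are $\beta_1$-separated in $\operatorname{dist}$. With Gaussian noise of $L_q$ norm $\sigma_q$, the pairwise Kullback–Leibler divergences of the data are at most $Cm\beta_1^2\theta/\sigma_q^2=Cc^2n$. Fano's inequality gives the claim for small $c$. ∎

## Appendix C. Necessary lemmas

Let $\mathcal C$ be the class of sets
$$\{(a,\zeta):\ s_1\zeta+\langle a,x\rangle^2-\langle a,x'\rangle^2>s_2,\ \ \langle a,u\rangle\ge0\},$$
where $s_1,s_2\in\mathbb R$ and $x,x',u\in\mathbb R^n$. It contains the whole space and all half-spaces $\{\langle a,u\rangle\ge0\}$. Membership is decided by two inequalities of degree at most two in $3n+2$ parameters, so its VC dimension is $O(n)$ [12].

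**Lemma C.1.** *Let $\chi=\chi(\zeta)$ satisfy $|\chi|\le M$ and $\mathbb E[\chi^2\mid a]\le V^2$. With probability at least $1-\delta/10$,*
$$\sup_{S\in\mathcal C}\|(\mathbb E_m-\mathbb E)\chi1_SB\|\le C(V\nu+M\nu^2).$$

*Proof.* Fix a unit vector $v\in\mathbb R^{n+1}$ and let $F=\chi\langle b,v\rangle^2$. Conditioning on $a$ gives $\mathbb E|F|^k\le C^kk!\,V^2M^{k-2}$ for $k\ge2$. By Theorem 3.2(1), $\sup_S|(\mathbb E_m-\mathbb E)F1_S|$ has expectation at most $CV\nu$.

Apply Theorem 3.2(2) to the vectors $(F1_S-\mathbb EF1_S)_{S\in\mathcal C}$ in the supremum norm, with $s=C(n+\log(1/\delta))$. A union bound over a $1/4$-net of at most $9^{n+1}$ vectors $v$ completes the proof. ∎

**Proof of Lemma 4.2.**

*(E1).* Markov's inequality gives $\Pr(\xi\ne\zeta)\le\alpha$. By Chernoff's bound, (E1) fails with probability at most $e^{-\alpha m/3}\le\delta/10$.

*(E4) and the first part of (E2).* Apply Lemma C.1 with $\chi=1$, and use
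$$\psi_\tau(g)=-\tau+\int_{-\tau}^\tau1\{g>s\}\,ds,\qquad\phi_u=2\cdot1\{\langle a,u\rangle\ge0\}-1.$$

*The second part of (E2).* For a fixed set $S$ of $k=\lceil10\alpha m\rceil$ indices, the Gaussian singular value bound gives $\|\sum_{i\in S}a_ia_i^\top\|\le(\sqrt k+\sqrt n+s)^2$ with probability at least $1-e^{-s^2/2}$. Take a union bound over the at most $(em/k)^k$ sets, and use $B\preceq2\operatorname{diag}(aa^\top,1)$. With probability $1-\delta/10$, all such sets satisfy
$$\|\mathbb E_m1_SB\|\le C\big(\alpha\log(1/\alpha)+\nu^2\big)\le\bar\eta.$$
Fractional weights follow by convexity.

*(E3).* Apply Lemma C.1 to $\chi=|\xi|^q$, with $M=\sigma_q^q/\alpha$ and $V=\sigma_q^q/\sqrt\alpha$. Since $\nu^2\le\alpha$ and $\mathbb E|\xi|^qB\preceq\sigma_q^qI$, this gives the first bound. Then apply it to $\chi=\xi$, with $V=\sigma_q$ and $M=\sigma_q\alpha^{-1/q}\le\sigma_q/\nu$. The second bound follows because $|\mathbb E[\xi\mid a]|=|\mathbb E[\zeta-\xi\mid a]|\le\sigma_q\alpha^{1-1/q}$.

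The five failure probabilities sum to at most $\delta/2$. ∎
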